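# ETH-Tight Bounds for Fair Distribution of Delivery Orders on Trees with Few Junctions and Few Edge Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hosseini and Schierreich gave fixed-parameter algorithms that find a minimax share (MMS) and non-wasteful distribution of delivery orders on a weighted tree. The parameters are the number $\psi$ of distinct edge weights together with either the number $k$ of internal vertices or the 3-path vertex cover number $\vartheta$. We determine how far these results can be improved. Under the Exponential Time Hypothesis (ETH), the optimal dependence on the parameters is
$$2^{(2+k/\psi)^{\Theta(\psi)}},$$
and the same holds with $\vartheta$ in place of $k$. In particular, for every sufficiently large fixed $\psi$, ETH forces a dependence of $2^{k^{\Omega(\psi)}}$, even on trees of depth two with unary weights. The lower bound uses Pell's equation to let a constant number of weights multiply a number by a factor that depends on the junction an agent visits. The matching algorithm accepts binary weights, and its output is also Pareto optimal.

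## 1 Introduction

A dispatcher who cannot pay couriers for longer trips has to treat them fairly through the assignment of work alone. Hosseini, Narang, and Wąs [8] model this task by a tree whose root is a warehouse and whose other vertices are orders. Each agent pays for the edges needed to reach its orders. An MMS allocation makes the largest payment as small as possible.

Hosseini and Schierreich [9] study the parameterized complexity of the weighted model. Stars are already NP-hard, and so are unweighted trees of depth two. Hence neither the number $k$ of junctions (internal vertices) nor the number $\psi$ of distinct weights helps on its own. Their Theorem 5 states that the problem is in FPT for the two parameters combined. Their Theorem 11 replaces $k$ by the 3-path vertex cover number $\vartheta\le k$.

Weights are expensive in both results. For unweighted trees, the dependence on $k$ in [9] is $2^{O(k^3\log k)}$. The integer program sketched for weighted trees has a variable for each of $(k+1)^\psi$ kinds of agents, and the passage from $k$ to $\vartheta$ squares $\psi$. Yet an instance is described by only $O(k\psi)$ numbers, so one might hope for a dependence such as $f(\psi)\cdot 2^{k^{O(1)}}$. We show that the squaring can be avoided, but that under ETH the term $k^{\Omega(\psi)}$ in the exponent cannot.

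### 1.1 Our Contribution

Throughout, let
$$\Phi(k,\psi)=(2+k/\psi)^{\psi}.$$

**A Fixed Number of Weights.** Assume ETH. There is an absolute constant $\delta_0>0$ such that, for every sufficiently large fixed $\psi$, an MMS allocation cannot be found in time
$$2^{O(k^{\delta_0\psi})}\cdot\|\mathcal I\|^{o(k/\log k)},$$
where $\|\mathcal I\|$ is the input length with unary weights (Theorem 2). The second exponent is optimal up to a logarithmic factor. Indeed, a dynamic program that records the number of unassigned leaves for each parent and weight runs in time $\|\mathcal I\|^{O(k\psi)}$.

**Two Growing Parameters.** Under ETH, there is no algorithm with running time $2^{\Phi(k,\psi)^{o(1)}}\cdot\|\mathcal I\|^{O(1)}$. This remains true along every efficiently computable monotone path in the $(k,\psi)$-plane (Theorem 3). Both lower bounds hold on trees of depth at most two, and both carry over to $\vartheta$.

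**A Matching Algorithm.** An MMS, non-wasteful, and Pareto optimal allocation can be found in time $2^{\Phi(\vartheta,\psi)^{O(1)}}$ times a polynomial in the binary input length (Theorem 4). Thus, for both $k$ and $\vartheta$, the bounds agree up to the constant in the top exponent. For these parameters, this also answers the question in [9] of whether non-wastefulness can be strengthened to Pareto optimality.

### 1.2 Related Work

On stars, the problem is makespan minimization with $\psi$ job sizes, whose decision version is bin packing. With binary multiplicities, Goemans and Rothvoss [7] solved it in polynomial time for fixed $\psi$. Koana and Kumabe [17] placed it in FPT, and Jansen, Ohnesorge, and Schumacher [14] obtained the dependence $2^{2^{O(\psi)}}$. Trees of depth two correspond to scheduling with class setup times, for which Jansen, Kahler, and Zwanger [11] give high-multiplicity algorithms. Our lower bounds apply to that problem with setup times zero and one.

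The closest lower bound is due to Jansen, Ohnesorge, and Pirotton [13], following work of Kowalik et al. [18] on integer cones. They show under ETH that bin packing needs time doubly exponential in $\psi$. Their sizes and multiplicities are binary, whereas a delivery instance lists every order. More importantly, their construction uses a fresh set of item sizes for each binary choice, so it gives no bound for fixed $\psi$. From them and from Jansen, Pirotton, and Tutas [15] we take two ideas: generating large powers by successive conditional multiplications, and merging a linear system into one capacity constraint. Our new ingredient is a $K$-way multiplication that uses $O(1)$ weights for every $K$.

The congruences for Pell's equation that we use are classical in the work of Robinson and Matiyasevich on Hilbert's tenth problem; see [3]. Algebraic units were used to construct integer hulls with many vertices in [1], and continued fractions were used to prove hardness in fixed dimension in [19]. Our algorithm extends the exchange argument behind the "nice" allocations of [9] and combines it with the parity argument of Eisenbrand and Shmonin [4].

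## 2 Preliminaries

We write $[s]=\{1,\dots,s\}$ and $\langle s\rangle=\{0,\dots,s-1\}$. Logarithms are binary. The function $\Phi$ is non-decreasing in both arguments.

**Distribution of Delivery Orders.** An instance $\mathcal I$ consists of $n$ agents and a tree $G$ with positive integer edge weights, rooted at a *hub* $h$. The other $m\ge2$ vertices are *orders*. An *allocation* partitions the orders into $n$ possibly empty bundles. The *cost* of a bundle is the weight of the smallest subtree containing the bundle and $h$. We write $|\mathcal I|$ and $\|\mathcal I\|$ for the input length with binary and unary weights, respectively.

The number $\vartheta$ is the minimum size of a vertex set that meets every path on three vertices. The internal vertices form such a set, so $\vartheta\le k$.

**Fairness and Efficiency.** The *MMS-share* is the minimum, over all allocations, of the largest cost of a bundle. An allocation attaining it is *MMS*. An allocation is *non-wasteful* if the owner of each order $v$ also owns a leaf of the subtree rooted at $v$. It is *Pareto optimal* if no other allocation lowers some agent's cost without raising another's.

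**The Source of Hardness.** An instance of 3-Dimensional Matching (3DM) is a set of $n$ triples in $\langle s\rangle^3$. The question is whether some subset of the triples, called a perfect matching, contains each element exactly once in each coordinate. We may assume that every element occurs in every coordinate, so $s\le n$. The following fact is standard; see, e.g., [12].

**Proposition 1.** *Under ETH, there is $\eta>0$ such that 3DM cannot be solved in time $O(2^{\eta n})$.*

*Proof.* By the Sparsification Lemma [10], a linear-size version of the textbook reduction from 3-SAT [6] suffices.

For a variable with $d$ occurrences, take a cycle of $2d$ elements, alternately from the first two coordinates. Extend each edge of the cycle to a triple by a new element, its *tip*. Covering the cycle leaves either all even or all odd tips free, which encodes a truth value. Each clause gets two elements. For each of its literals, these form a triple with a tip of the appropriate parity reserved for that occurrence. The elements other than tips can be covered by disjoint triples exactly when the formula is satisfiable.

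Finally, take three copies with cyclically shifted coordinates, and make the three copies of each tip a triple. ∎

## 3 Linear Systems as Delivery Instances

We first introduce an intermediate problem. Every agent has to solve the same linear system, and junctions let us prescribe sums of variables over parts of the population.

**Definition 1.** A *station system* for $n$ agents consists of:

- equations $A\mathbf y=\mathbf b$ over a set $Y$ of variables, where $A$ and $\mathbf b$ are non-negative and integral and $A$ has no zero column;
- a partition of $Y$ into $\Lambda$ *groups*, where group $g$ has $K_g\ge1$ *stations*, numbered by $\langle K_g\rangle$;
- a non-negative integer *head count* for each station, such that the head counts in each group sum to $n$;
- a non-negative integer *demand* for each variable at each station of its group.

A *solution* gives every agent a non-negative integer solution of $A\mathbf y=\mathbf b$ and one station in each group. At each station, the number of agents must equal the head count, and their values of each variable of that group must sum to its demand.

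The system is *balanced* if $A\mathbf D=n\mathbf b$, where $\mathbf D$ lists the total demand of each variable. Its *volume* is $V=\prod_e(b_e+1)$, where $e$ ranges over the equations.

**Lemma 1.** *From a balanced station system one can construct a delivery instance with $n$ agents and a number $q\le2^\Lambda(V+\Lambda)$, such that the system has a solution if and only if the MMS-share is at most $q$. The tree has depth at most two, at most $1+\sum_{g:K_g>1}K_g$ internal vertices, and at most $|Y|+\Lambda+1$ distinct weights. With unary weights, the construction takes time polynomial in $nq$ and the size of the system.*

*Proof.* Number the equations and put $W_e=\prod_{e'<e}(b_{e'}+1)$, so that $\sum_eW_eb_e=V-1$.

**Claim 1.** *Let $c^i_e$ be non-negative integers. Suppose that $\sum_eW_ec_e^i=V-1$ for every $i\in[n]$ and that $\sum_ic_e^i=nb_e$ for every $e$. Then $c_e^i=b_e$ for all $i$ and $e$.*

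*Proof.* We have $c_1^i\equiv b_1\pmod{b_1+1}$, and hence $c_1^i\ge b_1$. The sum over $i$ forces equality. Subtract this term, divide by $b_1+1$, and repeat. ◀

Let $\Lambda'$ be the number of groups with more than one station. Set
$$Z=V+\Lambda',\qquad q=2^\Lambda Z-1=(2^\Lambda-1)Z+(V-1)+\Lambda'.$$
Each station of such a group becomes a child of $h$, joined to it by an edge of weight one. The only station of any other group is identified with $h$. To each station of group $g\in[\Lambda]$ we attach:

- as many *marker* leaves as its head count, each by an edge of weight $2^{g-1}Z$;
- for each variable $y$ of the group, as many *$y$-leaves* as its demand, each by an edge of weight $\sum_eW_eA_{e,y}\ge1$.

Stations without leaves are deleted. By balance, the leaf edges have total weight $n(q-\Lambda')$. The size bounds follow.

Given a solution, let each agent take one marker at each of its stations, together with the numbers of $y$-leaves that its vector prescribes. Give each station other than $h$ to an agent that visits it. Every agent pays exactly $q$.

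Conversely, suppose that all costs are at most $q$. The markers of one agent weigh at most $(2^\Lambda-1)Z$. This is also their average weight per agent, so equality holds for everyone. Divide by $Z$ and apply Claim 1 with $\mathbf b=(1,\dots,1)$. It follows that each agent has exactly one marker from each group. Assign the agent to the stations of these markers, which meets the head counts.

Each agent now uses at least $\Lambda'$ station edges, so the total cost is at least $nq$. Consequently, each agent pays exactly $q$ and visits no further station. Let $\mathbf y^i$ count the $y$-leaves of agent $i$. These vectors meet the demands, and $\sum_eW_e(A\mathbf y^i)_e=V-1$. Claim 1 and balance give $A\mathbf y^i=\mathbf b$. ∎

## 4 Multiplication with Few Weights

In Lemma 1, variables cost weights and stations cost junctions. We therefore want stations to do the work that would otherwise require many variables. All variables in this section range over non-negative integers.

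### 4.1 The Pell Gadget

For an integer $\Gamma\ge2$, let $M=\Gamma^2$ and $R=M(M+2)=(M+1)^2-1$. Define integers $\xi_j=\xi_j(\Gamma)$ and $\zeta_j=\zeta_j(\Gamma)$ by
$$\xi_j+\zeta_j\sqrt R=(M+1+\sqrt R)^j.$$
Thus $(\xi_0,\zeta_0)=(1,0)$, and
$$\xi_{j+1}=(M+1)\xi_j+R\zeta_j,\qquad \zeta_{j+1}=\xi_j+(M+1)\zeta_j.$$
Induction gives
$$\xi_j^2-R\zeta_j^2=1,\qquad \xi_j\equiv1\pmod M,\qquad \zeta_j\equiv j\pmod M.\tag{1}$$
Using also $M+1+\sqrt R\le4\Gamma^2$, we have
$$\Gamma^2\xi_j\le\xi_{j+1},\qquad j\le\zeta_j\le\xi_j\le(2\Gamma)^{2j}.\tag{2}$$

For $\kappa\ge1$, let $\mathrm{Pell}(v,x,z;\Gamma,\kappa)$ denote the linear constraints
$$v\le\Gamma-1,\qquad x=v+Ms,\qquad \xi_\kappa z\le\zeta_\kappa x,$$
where $s$ is a private auxiliary variable. The next lemma says that the convex hull of the integer solutions has a face for every $j\in\langle\kappa\rangle$ on which $x$ is the product $v\xi_j$.

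**Lemma 2.** *Let $j\in\langle\kappa\rangle$.*

*(a) For every $v\in\langle\Gamma\rangle$, the values $(x,z)=(v\xi_j,v\zeta_j)$ satisfy the constraints for a suitable $s$.*

*(b) Every solution of the constraints satisfies*
$$\xi_jx-R\zeta_jz-v\ge0,\tag{3}$$
*with equality if and only if $(x,z)=(v\xi_j,v\zeta_j)$.*

*Proof.* Part (a) follows from $\xi_j\equiv1\pmod M$ and the identity $\zeta_\kappa\xi_j-\xi_\kappa\zeta_j=\zeta_{\kappa-j}\ge0$.

For (b), note that $\xi_\kappa/\zeta_\kappa>\sqrt R$, so $x^2-Rz^2\ge0$. Since $M$ divides $R$, we also have $x^2-Rz^2\equiv v^2\pmod M$. As $0\le v^2<M$, these facts imply
$$x^2-Rz^2\ge v^2.$$
Therefore
$$(\xi_jx)^2\ge(1+R\zeta_j^2)(v^2+Rz^2)=(v+R\zeta_jz)^2+R(z-v\zeta_j)^2,$$
which proves (3). Equality in (3) forces $z=v\zeta_j$, and then $\xi_jx=v(1+R\zeta_j^2)=v\xi_j^2$. Conversely, these values give equality by (1). ∎

The constraints do not depend on $j$. However, the demands at station $j$ can force the left side of (3) to sum to zero there. Every agent at that station must then multiply its own input by $\xi_j$.

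### 4.2 The Memory Gadget

We now chain these multiplications. In the resulting gadget, each agent chooses an *address* and a *value*. The demands prescribe the sum of the values at every address, although there can be far more addresses than demands.

**Parameters.** Fix positive integers $n\ge4$, $K$, and $T$ with $(KT)^2\le n$. Let $r$ be the least positive integer with $(2K)^r\ge n/(KT)$. Set
$$K_r=\left\lceil\frac{n}{2KT(2K)^{r-1}}\right\rceil\le K,$$
and set $K_\ell=K$ for every other $\ell\in[r+1]$. Let $P_0=1$ and $P_\ell=2K_\ell P_{\ell-1}$ for $\ell\in[r]$. Put $P=P_r$ and $H=PKT$. Since $(2K)^{r-1}\le n/(KT)$, we have
$$n\le H\le3n,\qquad KT\le P\le\frac{3n}{KT}.\tag{4}$$

Next, define
$$\Gamma_1=2nH^3,\qquad\Gamma_{\ell+1}=(2\Gamma_\ell)^{2K_\ell}\ \ (\ell\in[r]),\qquad\Gamma_{r+2}=(2\Gamma_1)^{2K}\Gamma_{r+1}.$$
For $\ell\in[r]$, we have $(\log\Gamma_{\ell+1})/P_\ell=(\log\Gamma_\ell+1)/P_{\ell-1}$. The numbers $P_\ell$ at least double at each step, so $\log\Gamma_{\ell+1}\le P_\ell(\log\Gamma_1+2)$. Summing, and using $K\le P$, gives
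$$\sum_{\ell=1}^{r+2}\log\Gamma_\ell=O(P\log n).\tag{5}$$

**Addresses.** Every address $a\in\langle H\rangle$ has a unique expansion
$$a=\sum_{\ell=1}^r(2p_\ell+\beta_\ell)P_{\ell-1}+P(p_{r+1}+K\tau)\tag{6}$$
with $p_\ell\in\langle K_\ell\rangle$, $\beta_\ell\in\{0,1\}$, and $\tau\in\langle T\rangle$. We call $(p_{r+1},\tau)$ its *page*. For $\beta\in\{0,1\}$, put
$$\mu_\ell(2p+\beta)=\xi_p(\Gamma_\ell)\,\Gamma_\ell^{\beta},\qquad\text{and let}\qquad\gamma(a)=\prod_{\ell=1}^r\mu_\ell(2p_\ell+\beta_\ell).$$
The number $\gamma(a)$ depends only on $a\bmod P$. By (2),
$$\mu_\ell(0)=1,\qquad\mu_\ell(d+1)\ge\Gamma_\ell\,\mu_\ell(d),\qquad\mu_\ell(d)\le(2\Gamma_\ell)^d.\tag{7}$$
These multipliers let a single number store an entire page.

**Lemma 3.** *The map $(c_a)_{a\in\langle P\rangle}\mapsto\sum_ac_a\gamma(a)$ is injective on $\langle\Gamma_1\rangle^P$.*

*Proof.* We show by induction on $\ell$ that the sum over $a\in\langle P_\ell\rangle$ determines its coefficients and is smaller than $\Gamma_{\ell+1}$. This is clear for $\ell=0$.

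For $\ell\ge1$, the sum equals $\sum_{d<2K_\ell}C_d\,\mu_\ell(d)$, where each $C_d<\Gamma_\ell$ is a sum of the same kind over $\langle P_{\ell-1}\rangle$. By (7) and induction on $d$, the terms with index at most $d$ add up to less than $\Gamma_\ell\mu_\ell(d)\le\mu_\ell(d+1)$. Hence the $C_d$ are recovered from the top down by division with remainder, and each $C_d$ determines its own coefficients. The whole sum is less than $\Gamma_\ell(2\Gamma_\ell)^{2K_\ell-1}\le\Gamma_{\ell+1}$. ∎

**Constraints.** The variable $J$ holds an agent's address, and $v_1$ holds its value. The gadget has five families of constraints.

**(C1)** *Reading the stations.* For $\ell\in[r+1]$:
$$\mathrm{Pell}(1,x'_\ell,z'_\ell;\Gamma_1,K_\ell),\qquad z'_\ell=p_\ell+\Gamma_1^2s'_\ell,\qquad p_\ell\le K_\ell-1.$$

**(C2)** *Multiplying according to a station.* For $\ell\in[r]$:
$$\mathrm{Pell}(v_\ell,x_\ell,z_\ell;\Gamma_\ell,K_\ell).$$

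**(C3)** *Multiplying according to a bit.* For $\ell\in[r]$:
$$\beta_\ell\le1,\qquad u_\ell\le\Gamma_{\ell+1}(1-\beta_\ell),\qquad u'_\ell\le\Gamma_{\ell+1}\beta_\ell,$$
$$x_\ell=u_\ell+u'_\ell,\qquad v_{\ell+1}=u_\ell+\Gamma_\ell u'_\ell.$$

**(C4)** *Writing to a page.* With variables $\sigma_t,o_t,o'_t$ for $t\in\langle T\rangle$, and with $0^0=1$:
$$\sum_t\sigma_t=1,\qquad\sum_to_t=v_{r+1},$$
$$\sum_tt^d(o_t+o'_t)=\Gamma_{r+1}\sum_tt^d\sigma_t\quad\text{for }d=0,1,2.$$

**(C5)** *The interface.*
$$v_1\le2H^3-1,\qquad J=\sum_{\ell=1}^r(2p_\ell+\beta_\ell)P_{\ell-1}+P\Big(p_{r+1}+K\sum_tt\sigma_t\Big).$$

There are $r+1$ groups, and group $\ell$ has $K_\ell$ stations. The variables of (C1)–(C3) with index $\ell$, including the auxiliary ones, belong to group $\ell$. The variables $J,\sigma_t,o_t,o'_t$ belong to group $r+1$.

**Canonical Assignments.** Each pair $(a,v)\in\langle H\rangle\times\langle2H^3\rangle$ defines a *canonical assignment* of stations and values:

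- Set $J=a$ and $v_1=v$. Read $p_\ell$, $\beta_\ell$, and $\tau$ from (6), and choose station $p_\ell$ in group $\ell$.
- Satisfy (C1) and (C2) using Lemma 2(a) with $j=p_\ell$. Then (C3) gives $v_{\ell+1}=\mu_\ell(2p_\ell+\beta_\ell)v_\ell$.
- Set $\sigma_\tau=1$, $o_\tau=v_{r+1}$, and $o'_\tau=\Gamma_{r+1}-v_{r+1}$. Set $\sigma_t=o_t=o'_t=0$ for $t\ne\tau$.

By (7) and induction, $x_\ell\le v_{\ell+1}<\Gamma_{\ell+1}$. By (1) and (2), $s'_\ell$ is a non-negative integer. Thus all constraints hold.

**Normal Form.** Definition 1 requires equations with non-negative coefficients. We first add a slack variable to each inequality, placing it in group $\ell$ for (C1)–(C3) and in group $r+1$ for (C5). We then move all variables to the left, so that the $o_t$ and $o'_t$ keep non-negative coefficients.

For every variable $y$ other than the $o_t$ and $o'_t$, we add a variable $\bar y$ to its group, together with the equation $y+\bar y=U_y$. Here $U_y=1$ for the $\sigma_t$, and $U_y=\Gamma_{\ell+1}^2$ for the other variables of group $\ell$. Canonical values respect these bounds by (2), so canonical assignments extend uniquely to the new variables. Finally, we replace every negative term $-\alpha y$ by $\alpha\bar y-\alpha U_y$ and move constants to the right. The right-hand sides are non-negative because canonical assignments satisfy the equations. No column is zero.

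The gadget has $O(r+T)$ variables, and its volume satisfies
$$\log V=O(P\log n).\tag{8}$$
To see this, note that each index $\ell$ contributes $O(1)$ equations, whose right-hand sides have $O(\log\Gamma_{\min\{\ell+2,r+2\}})$ bits. The equations $\sigma_t+\bar\sigma_t=1$ contribute $T\le P$ bits in total. There are $O(1)$ other equations, each with $O(\log\Gamma_{r+2})$ bits. Now apply (5).

**Demands.** Let $L$ be a list of $n$ pairs from $\langle H\rangle\times\langle2H^3\rangle$. The station system $\mathrm{Mem}(L)$ has the equations above. Its head counts and demands are those produced by the $n$ canonical assignments of the pairs in $L$. It is balanced, and handing these assignments to the agents in any order gives a solution. The following converse is what we need.

**Lemma 4.** *In every solution of $\mathrm{Mem}(L)$, each agent has $J\in\langle H\rangle$. For every address $a$, the sum of $v_1$ over the agents with $J=a$ equals the sum of the values with address $a$ in $L$.*

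*Proof.* Fix station $j$ of group $\ell$ and one of the Pell gadgets with index $\ell$. The left side of (3) is an affine function of variables of this group. Its sum over the agents at the station is therefore determined by the head count and the demands. This sum is zero, because the function vanishes on every canonical assignment that uses the station. By Lemma 2(b), every agent at the station attains equality in (3).

For (C1), this gives $z'_\ell=\zeta_j(\Gamma_1)$. Hence $p_\ell\equiv j\pmod{\Gamma_1^2}$, and so $p_\ell=j$. For (C2), it gives $x_\ell=v_\ell\,\xi_j(\Gamma_\ell)$.

Now fix an agent. By (C4), exactly one $\sigma_\tau$ equals one. By (C5), $J$ is an address on page $(p_{r+1},\tau)$. By (C3), $v_{r+1}=v_1\gamma(J)$. A linear combination of the last three equations in (C4) gives
$$\sum_t(t-\tau)^2(o_t+o'_t)=\Gamma_{r+1}\sum_t(t-\tau)^2\sigma_t=0.$$
Thus $o_t=0$ for $t\ne\tau$, and $o_\tau=v_1\gamma(J)$.

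Let $c_a$ be the sum of $v_1$ over the agents with $J=a$, and let $c'_a$ be the corresponding sum in $L$. Both are less than $2nH^3=\Gamma_1$. The demand of $o_\tau$ at station $j$ of group $r+1$ equals both $\sum_ac_a\gamma(a)$ and $\sum_ac'_a\gamma(a)$, where $a$ ranges over page $(j,\tau)$. Lemma 3 gives $c_a=c'_a$. ∎

## 5 Few Junctions and Few Weights

Four memory gadgets suffice to express 3DM. The first hands one triple to each agent. The other three check that the selected triples cover each element once.

**Theorem 1.** *There is an absolute constant $C\ge1$ with the following property. Let a 3DM instance with $n\ge4$ triples be given, together with positive integers $K,T$ such that $(KT)^2\le n$. Put $\rho=\log n/\log(2K)$. In time $2^{Cn\log n/(KT)}$, one can write down a delivery instance $\mathcal I$ with unary weights and a number $q$ such that:*

1. *a perfect matching exists if and only if the MMS-share of $\mathcal I$ is at most $q$;*
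2. *the tree has depth at most two and at most $13\rho K$ internal vertices, and it has only one internal vertex if $K=1$;*
3. *there are at most $C(\rho+T)$ distinct weights.*

*Proof.* Write the triples as $(a_1(e),a_2(e),a_3(e))$ for $e\in\langle n\rangle$. Use the parameters of Section 4.2. The list $L^0$ consists of the pairs
$$\big(e,\ H^3+a_1(e)+Ha_2(e)+H^2a_3(e)\big),\qquad e\in\langle n\rangle.$$
For $c\in[3]$, the list $L^c$ is defined element by element. If $a$ occurs $d$ times in coordinate $c$, then $L^c$ contains one pair $(a,1)$ and $d-1$ pairs $(a,0)$. Each of the four lists has $n$ pairs.

Combine $\mathrm{Mem}(L^0),\dots,\mathrm{Mem}(L^3)$ on the same $n$ agents, with disjoint variables and groups. Let $J^c$ and $v^c$ be the address and value variables of $\mathrm{Mem}(L^c)$. Add the equations
$$v^0=H^3+J^1+HJ^2+H^2J^3,\qquad v^1=v^2,\qquad v^2=v^3,\tag{9}$$
and put them in normal form using the existing variables $\bar y$.

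The combined system is balanced whether or not a perfect matching exists. Indeed, for $c\in[3]$, the total demand of $J^c$ is $\sum_ea_c(e)$, and the total demand of $v^c$ is the number of elements in a coordinate. Thus the total demands satisfy (9) with its constant multiplied by $n$. Passing to normal form preserves this identity, which also shows that the new right-hand sides are non-negative.

Suppose that a perfect matching exists. In the first gadget, give agent $e$ the canonical assignment of the pair with address $e$. In gadget $c\in[3]$, give it the canonical assignment of $(a_c(e),1)$ if triple $e$ is in the matching, and of $(a_c(e),0)$ otherwise. This hands out exactly the four lists and satisfies (9).

Conversely, consider a solution. By Lemma 4 and (9), each agent has $H^3\le v^0<2H^3$. The prescribed sum at each address $e\in\langle n\rangle$ lies in the same range. Hence exactly one agent has $J^0=e$. By uniqueness of base-$H$ expansions, this agent has $J^c=a_c(e)$ for all $c\in[3]$. This accounts for all $n$ agents.

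Let $\chi_e$ be the common value of $v^1,v^2,v^3$ for that agent. Lemma 4 gives
$$\sum_{e:\,a_c(e)=a}\chi_e=1$$
for every coordinate $c$ and element $a$. The triples with $\chi_e=1$ therefore form a perfect matching.

It remains to apply Lemma 1. Since $2K\le n$, we have $\rho\ge1$, and so $r+1\le\rho+2\le3\rho$. There are $4(r+1)$ groups, each with at most $K$ stations, and there are $O(r+T)$ variables. This proves items 2 and 3. The equations (9) add $O(\log\Gamma_{r+2})$ to $\log V$, and $r\le P$. By (4) and (8),
$$\log(nq)=O(P\log n)=O\big(n\log n/(KT)\big),$$
which gives the time bound. ∎

The largest cost in an MMS allocation is the MMS-share. Hence any algorithm that finds such an allocation decides the question in item 1. We first use this with a fixed number of weights.

**Theorem 2.** *Assume ETH. There are absolute constants $\delta_0>0$ and $\psi_0$ such that, for every fixed $\psi\ge\psi_0$, no algorithm finds an MMS allocation in time*
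$$2^{O(k^{\delta_0\psi})}\cdot\|\mathcal I\|^{o(k/\log k)}$$
*on trees of depth at most two with $k$ internal vertices and at most $\psi$ distinct weights.*

*Proof.* Let $\psi_0=6C$ and $\delta_0=1/(4C)$. Apply Theorem 1 with $T=1$ and $K=\lceil n^{2C/\psi}\rceil$. For large $n$, we have $K^2\le n$. Moreover, $\rho\le\psi/(2C)$, so there are at most $\psi/2+C\le\psi$ weights.

The instance has $k=O(K)$ internal vertices, and hence $k^{\delta_0\psi}=O(\sqrt n)$. Both its size and its construction time are at most $2^{Cn\log n/K}$. Since $\log K=\Theta(\log n)$, the exponent of $\|\mathcal I\|$ in the assumed running time is $o(K/\log n)$. We would therefore solve 3DM in time $2^{o(n)}$, contrary to Proposition 1. ∎

A lower bound in two parameters could be caused by just one relation between them. The next result shows that this is not the case here. A *regime* is an infinite sequence $(k_i,\psi_i)$ that starts at $(1,1)$ and increases exactly one coordinate by one in each step. We require its $i$-th pair to be computable in time polynomial in $i$. For example, a regime may eventually fix either parameter, or it may follow the curve $k=\psi^2$.

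**Theorem 3.** *Assume ETH. For every $c$ there is $\delta>0$ such that the following holds in every regime. No algorithm, given $i$ and an instance of depth at most two with at most $k_i$ internal vertices and at most $\psi_i$ distinct weights, always finds an MMS allocation in time*
$$O\big(2^{\Phi(k_i,\psi_i)^\delta}\cdot\|\mathcal I\|^c\big).$$

*Proof.* We may take $c\ge1$ large enough that this bound also covers evaluating the returned allocation. Fix an integer $B\ge\max\{26,\,4C,\,16C^2c/\eta\}$, and write $\Phi_i=\Phi(k_i,\psi_i)$. Directly from the definition, $\Phi_{i+1}\le\Phi_i^2$ and $\Phi_i\ge k_i+\psi_i>i$. Suppose that the algorithm exists, and consider a 3DM instance with a sufficiently large number $n$ of triples.

*Case 1: eventually $\psi_i\ge8B$.* In polynomial time, find the first pair $(k,\psi)$ in the regime with $\Phi=\Phi(k,\psi)\ge n^B$. Then $\Phi\le n^{2B}$ and $\psi\ge8B$. Set
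$$K=\max\{1,\lfloor k/\psi\rfloor\},\qquad T=\lfloor\psi/(2C)\rfloor\ge\psi/(4C).$$
Since $K\le2+k/\psi\le(2K)^2$, we have $K^\psi\le\Phi\le(2K)^{2\psi}$.

The first inequality gives $K\le n^{1/4}$. Also $T\le\psi\le\log\Phi\le2B\log n$, so $(KT)^2\le n$ and Theorem 1 applies. The second inequality gives $\rho\le2\psi/B$.

The resulting instance has at most $2C\psi/B+\psi/2\le\psi$ weights. It has one internal vertex if $K=1$, and at most $13\rho K\le\psi K\le k$ otherwise. Using $\log(2K)\le K$, the logarithms of its size and its construction time are at most
$$\frac{Cn\rho\log(2K)}{KT}\le\frac{Cn\rho}{T}\le\frac{8C^2n}{B}\le\frac{\eta n}{2c}.$$
If $\delta\le1/(4B)$, we solve 3DM in time $O(2^{\sqrt n+\eta n/2})$.

*Case 2: $\psi_i<8B$ for all $i$.* Then $k_i$ takes every positive integer value. Deciding whether the MMS-share is at most a given number is NP-hard on unweighted trees of depth two [9, proof of Theorem 10]. Hence 3DM reduces in polynomial time to such an instance with at most $n^{c_0}$ vertices, for an absolute integer $c_0\ge1$. Choose $i$ with $k_i=n^{c_0}$, so that $\Phi_i\le(n^{c_0}+2)^{8B}$. If $\delta\le1/(16Bc_0)$, we solve 3DM in time $2^{O(\sqrt n)}$.

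With $\delta=1/(16Bc_0)$, both cases contradict Proposition 1. ∎

Since $\vartheta\le k$, the same instances prove the following.

**Corollary 1.** *Under ETH, Theorems 2 and 3 also hold with the 3-path vertex cover number in place of the number of internal vertices.*

## 6 Topologies with a Small 3-Path Vertex Cover

We now match the lower bounds, working directly with the smaller parameter. In this section, $\Phi=\Phi(\vartheta,\psi)$. The reduction in [9] contracts pendant paths with two edges, which can create $\Theta(\psi^2)$ weights. We keep the two edges separate and use the bipartite structure that this provides.

### 6.1 The Structure of Optimal Allocations

The *core* $X$ consists of $h$ and all vertices whose rooted subtree has at least three vertices. A vertex of the latter kind lies on a three-vertex path among itself, its children, and its grandchildren. Charge it to a vertex of a minimum 3-path vertex cover on that path. Each cover vertex is charged at most three times, so $|X|\le3\vartheta+1$.

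The rest of the tree consists of pendant paths with one or two edges, which we call *spurs*. Given any allocation, we can give each spur to the owner of its leaf, and each core order to an agent with a spur below it. The result is non-wasteful, and no cost increases. It therefore suffices to distribute the spurs.

An agent's *route* is the smallest subtree containing $h$ and the core vertices at which its spurs are attached. The agent pays for its route and its spurs.

The *type* of a spur records its attachment vertex, its first edge weight, and its second edge weight, which is zero if there is no second edge. There are $D\le(3\vartheta+1)\psi(\psi+1)$ types. We view them as the edges of a bipartite multigraph $\mathcal B$ with $\nu=2\psi+1$ nodes. One side lists the first weights, and the other lists the second weights.

An agent's *profile* $y\in\mathbb Z_{\ge0}^D$ counts its spurs by type. Its *degree vector* $\partial y\in\mathbb Z^\nu$ sums $y$ over the edges at each node of $\mathcal B$. The total weight of its spurs is a linear function of $\partial y$.

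For a set $F$ of types and an integer vector $b$, let
$$Q(F,b)=\{y\in\mathbb R_{\ge0}^D:\ \operatorname{supp}y\subseteq F,\ \partial y=b\}.$$
This is a bipartite transportation polytope, so its vertices are integral and their supports are forests. By total unimodularity, every integer point of $sQ(F,b)$, for a positive integer $s$, is a sum of $s$ integer points of $Q(F,b)$ [2].

**Lemma 5.** *There is an explicit bound $\Xi=\Phi^{O(1)}$ with the following property. Every distribution of spurs can be changed, without increasing its maximum cost or its total cost, so that at most $\Xi$ different profiles occur and all but at most $\Xi$ agents use at most $2\psi$ types.*

*Proof.* We bound the numbers of routes, degree vectors, and profiles in turn.

*Routes.* Among the distributions in which no agent is worse off, choose one minimizing the sum of the support sizes. Suppose that the supports of two agents' profiles $y,y'$ share a cycle of $\mathcal B$, possibly of length two. Let $z$ alternate between $+1$ and $-1$ along this cycle, so that $\partial z=0$. Replace the profiles by $y+\lambda z$ and $y'-\lambda z$, where $\lambda$ is the largest integer that preserves non-negativity. No support grows and one shrinks. No cost increases, so this contradicts our choice. Hence each cycle lies in the support of at most one agent.

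Any set of at least $2\nu$ edges of $\mathcal B$ contains a cycle of length at most $g=2\lceil\log\nu\rceil+1$. Indeed, repeatedly deleting nodes of degree at most two leaves a non-empty subgraph of minimum degree at least three. In this subgraph, the levels of a breadth-first search at least double until a cycle closes. Thus at most $(D+1)^g$ agents use $2\nu$ or more types.

The route of every other agent is determined by fewer than $2\nu$ core vertices. The number of different routes is therefore at most
$$\Xi_0=(D+1)^g+\binom{|X|+2\nu}{2\nu}.$$
The binomial coefficient is at most $(\mathrm e(1+\vartheta/\psi))^{6\psi}$. The logarithm of the first term is
$$O\big(\log(2\psi)\cdot(\log(2+\vartheta/\psi)+\log(2\psi))\big)=O(\log\Phi).$$
Hence $\Xi_0=\Phi^{O(1)}$, and in particular $D=\Phi^{O(1)}$.

*Degree vectors.* Reserve for each agent its current route. From now on, allow the agent only spurs attached to that route, and *charge* it for the whole route and its spurs. Charges bound costs from above, and their sum stays equal to the current total cost.

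Subject to not increasing the maximum charge, minimize $\sum_i\|\partial y^i\|_2^2$. Suppose that two agents with the same reserved route have distinct degree vectors that agree modulo two. Let $b$ be the average of these vectors, and let $F$ be the set of types attached to the route. The sum of the two profiles is an integer point of $2Q(F,b)$, so it splits into two profiles with degree vector $b$. This averages the two charges and strictly decreases the objective, a contradiction.

The agents thus form at most $2^\nu\Xi_0$ classes, each with a common reserved route and a common degree vector.

*Profiles.* Consider a class of $s$ agents and its polytope $Q=Q(F,b)$. By Carathéodory's theorem, the sum of their profiles equals $\sum_{j=0}^D\lambda_jV_j$, where the $V_j$ are vertices of $Q$, the $\lambda_j$ are non-negative, and $\sum_j\lambda_j=s$.

Give profile $V_j$ to $\lfloor\lambda_j\rfloor$ agents. Its support is a forest, so it uses at most $\nu-1=2\psi$ types. There remain $s'\le D$ agents. The remaining spurs form an integer point of $s'Q$, which we split among them into integer points of $Q$. No charge changes. The lemma follows with $\Xi=(2D+1)2^\nu\Xi_0$. ∎

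### 6.2 The Algorithm

We use three known results.

**Structure theorem** [7, Theorem 3 in the arXiv version]. Let $\mathcal P\subseteq\mathbb R^d$ be a polytope given by $f$ inequalities with integer coefficients of absolute value at most $\Delta\ge2$. In time $(fd\log\Delta)^{O(d)}$, one can compute a set $S\subseteq\mathcal P\cap\mathbb Z^d$ with the following property. Every sum of points of $\mathcal P\cap\mathbb Z^d$ equals a non-negative integer combination of at most $4^d$ points of $S$, plus at most $4^d$ further points of $\mathcal P\cap\mathbb Z^d$.

**Coefficient reduction** [5]. Given $w\in\mathbb Q^d$ and a positive integer $M$, one can compute in polynomial time a vector $w'\in\mathbb Z^d$ with $\|w'\|_\infty\le2^{4d^3}M^{d(d+2)}$, such that $w\cdot x$ and $w'\cdot x$ have the same sign for all integer vectors $x$ with $\|x\|_1<M$.

**Integer programming** [16]. An integer linear program with $d$ variables can be solved in time $d^{O(d)}$ times a polynomial in its encoding length.

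**Theorem 4.** *On a tree with 3-path vertex cover number $\vartheta$ and $\psi$ distinct positive integer weights, an MMS, non-wasteful, and Pareto optimal allocation can be found in time*
$$2^{(2+\vartheta/\psi)^{O(\psi)}}\cdot|\mathcal I|^{O(1)}.$$
*The same bound holds with $k$ in place of $\vartheta$.*

*Proof.* Given $q$ and $q'$, we show how to find a distribution with maximum cost at most $q$ and total cost at most $q'$, if one exists.

Following Lemma 5, guess the supports of at most $\Xi$ *exceptional* agents. Also guess a family of at most $\Xi$ supports, each of size at most $2\psi$, for the remaining agents. There are $2^{O(D\Xi)}$ guesses. Let $\omega(F)$ be the weight of the route determined by a support $F$, and let $w$ list the total edge weight of a spur of each type. We charge $\omega(F)+w\cdot y$ to an agent with guessed support $F$ and profile $y$.

For each $F$ in the family, consider the polytope
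$$\mathcal P_F=\Big\{(y,t)\in\mathbb R_{\ge0}^F\times\mathbb R:\ t=1,\ \sum_ey_e\le m,\ w\cdot y+(\omega(F)-q)t\le0\Big\}$$
in dimension $d\le2\psi+1$. In a sum of its points, the last coordinate counts the agents. Apply coefficient reduction with $M=m+2$ to the last inequality. This preserves the integer points and gives $\log\Delta=O(\psi^3\log m)$. The structure theorem then produces a set $S_F$ of size $(2\psi\log m)^{O(\psi)}$. Guess the at most $4^d$ points of $S_F$ that are used, and the number of further points.

Now form an integer program. Its variables are the multiplicities of the guessed points, the coordinates of the further points, and the profiles of the exceptional agents on their guessed supports. All variables are non-negative, and we require that:

- each further point lies in its polytope;
- each exceptional agent is charged at most $q$;
- the number of distributed spurs of each type equals the number present;
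- at most $n$ agents are used, and their total charge is at most $q'$.

These conditions are linear. Any solution gives the desired distribution, because costs are at most charges. Conversely, if the desired distribution exists, then Lemma 5 and the structure theorem show that some guess is feasible.

Each program has $\Phi^{O(1)}$ variables. The number of guesses is at most $2^{\Phi^{O(1)}}(\log m)^E$ for an integer $E=\Phi^{O(1)}$. Since $(\ln m)^E\le E!\,m$, the total time is $2^{\Phi^{O(1)}}|\mathcal I|^{O(1)}$.

Use binary search to minimize $q$ with no restriction on the total cost, and then to minimize $q'$ for that $q$. Assign the core orders as in Section 6.1. The resulting allocation is MMS and non-wasteful. A Pareto improvement would be an MMS allocation of smaller total cost, so none exists. The last assertion follows from $\vartheta\le k$. ∎

## 7 Concluding Remarks

Under ETH, the number of distinct weights controls the degree of the polynomial in $k$ that must appear in the exponent of the running time. This effect is present on trees of depth two with unary weights. Allowing arbitrary depth, binary weights, and pendant paths with two edges, and requiring Pareto optimality, changes at most the constant in the top exponent.

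We have not determined that constant, and we have not tried to minimize the threshold $\psi_0$ in Theorem 2. In particular, our results do not identify the best degree for two or three weights. It would also be interesting to know whether Theorem 4 extends to a small core with pendant paths of three edges. Spur types then form a tripartite hypergraph, and the total unimodularity used in Lemma 5 is lost.
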